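\documentclass[10pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.0in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}

\title[Sequential Soft Classification for a L\'evy Signal]{Bayesian Sequential Soft Classification for an Arbitrary L\'evy Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Campbell and Zhang showed that sequential soft classification of a Brownian drift is solved by two constant boundaries, which form the unique solution of a free boundary problem. We prove this for any two locally equivalent L\'evy signals, with no condition on the size, sign, activity or distribution of the jumps. The result holds for a class of losses that contains the cross-entropy. In particular, under cross-entropy loss a sequential probability ratio test is exactly optimal for i.i.d.\ observations from any two equivalent distributions. The proof rests on a correlation inequality for a random walk killed outside an interval. An explicit example shows that the unimodality condition which suffices for Brownian motion does not suffice once the signal jumps.
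\end{abstract}

\maketitle

\section{Introduction and problem set-up}

In the soft classification problem of Campbell and Zhang \cite{CZ}, an observer watches $X_t=\alpha\theta t+\sigma W_t$ in order to learn a state $\theta\in\{0,1\}$, and on stopping reports a probability instead of a decision. We keep their objective and generalize the signal. Let $X$ be an $\mathbb{R}^d$-valued process which, given $\theta=i$, is a L\'evy process with law $\Pp_i$. We assume only that $\Pp_0\neq\Pp_1$ and that the two laws are equivalent on each $\mathcal{F}^X_t$. The log-likelihood ratio
\[L_t:=\log\frac{d\Pp_1}{d\Pp_0}\Big|_{\mathcal{F}_t^X}\]
is then a non-zero L\'evy process under both laws \cite[Theorem 33.2]{Sato}.

For a prior $\pi\in(0,1)$ put $\Pp_\pi:=\pi\Pp_1+(1-\pi)\Pp_0$. We write $\phi=\pi/(1-\pi)$ for the odds and $x=\log\phi$ for the log-odds. By Bayes' rule the posterior probability $\Pi_t$ of $\{\theta=1\}$ has odds $\Phi_t=\phi e^{L_t}$. Under $\Pp_\pi$ the process $\Pi$ is a martingale and a strong Markov process, whose generator we denote by $\mathcal{L}$.

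A loss $\mathscr{L}(\theta,\pi)$ induces the penalty $g(\pi)=\pi\mathscr{L}(1,\pi)+(1-\pi)\mathscr{L}(0,\pi)$. Given an observation cost $c>0$, the problem is
\begin{equation}\label{eqn:problem}
V_*(\pi):=\inf_{\tau}\E_\pi\left[c\tau+g(\Pi_\tau)\right],
\end{equation}
where $\tau$ runs over the a.s.\ finite $\mathbb{F}^X$-stopping times.

Let $\mathcal{A}g:=\frac12\pi^2(1-\pi)^2g''$. For the Brownian signal $\mathcal{L}$ is a multiple of $\mathcal{A}$, and the main theorem of \cite{CZ} is proved under the condition
\begin{itemize}
\item[(G2)] $\mathcal{A}g$ is first strictly decreasing and then strictly increasing.
\end{itemize}
With jumps the two-boundary structure can fail under (G2), as Proposition \ref{prop:counter} shows. We therefore use a stronger condition. It involves the penalty alone, and it is in force everywhere except in that proposition.

\begin{assumption}\label{ass:g}\
\begin{itemize}
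\item[(G1)] $g\in C[0,1]\cap C^4(0,1)$ is concave and vanishes at $0$ and $1$;
\item[(G3)] $(\mathcal{A}g)''>0$, the function $(1-\pi)^3(\mathcal{A}g)''$ is non-increasing, and the function $\pi^3(\mathcal{A}g)''$ is non-decreasing.
\end{itemize}
\end{assumption}

This is easiest to read in terms of the odds. For a function $h$ of $\pi$ let
\[\tilde h(\phi):=(1+\phi)\,h\Big(\frac{\phi}{1+\phi}\Big),\qquad\text{so that}\qquad \tilde h''(\phi)=(1-\pi)^3h''(\pi).\]
Let $\mathcal{K}$ be the class of $F\in C^2(0,\infty)$ such that $F(0+)=0$, $F(\phi)/\phi\to0$ at infinity, $F''<0$, $F''$ is non-decreasing, and $\phi^3F''$ is non-increasing. Such functions are positive and increasing. The non-negative concave function $-\mathcal{A}g$ must tend to $0$ at both endpoints, since otherwise $g$ would be unbounded. Hence, given (G1), condition (G3) says that
\[F_g:=-\widetilde{\mathcal{A}g}=-\tfrac12\phi^2\tilde g''\in\mathcal{K}.\]

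\begin{example}[Cross-entropy loss]\label{ex:ce}
For $g(\pi)=-a_1\pi\log\pi-a_2(1-\pi)\log(1-\pi)$ we have $(\mathcal{A}g)''=(2a_1-a_2)(1-\pi)+(2a_2-a_1)\pi$. So (G3) holds for the usual cross-entropy $a_1=a_2$, and more generally when $2/3\leq a_1/a_2\leq 3/2$.
\end{example}

\begin{example}[Beta losses]
The proper losses of \cite{BSS} have $-g''=\pi^{p-2}(1-\pi)^{r-2}$. The case $p=r=1/2$ is the boosting loss, $g=4\sqrt{\pi(1-\pi)}$. If $p,r\in(0,1]$, then $2F_g=(\phi/(1+\phi))^p(1+\phi)^{1-r}$ maps the upper half-plane into itself. It is therefore a mixture of the functions $\phi/(\phi+s)$, $s>0$ \cite[Theorem 6.2]{SSV}. Each of these lies in $\mathcal{K}$, and (G3) follows.
\end{example}

The difficulty caused by jumps is the following. A continuous posterior cannot cross the stopping region, so every component of the continuation region must contain beliefs at which information arrives faster than it costs. A jumping posterior may find it worthwhile to wait at an unprofitable belief, in the hope of jumping over the stopping region to a profitable one. We must exclude this without any formula for the exit distributions.

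Section \ref{sec:fb} states the free boundary problem and the main theorem, and shows that an associated index is strictly unimodal. Section \ref{sec:ver} deduces optimality and uniqueness. Section \ref{sec:ratio} describes the dependence of the boundaries on the signal strength. Section \ref{sec:ill} contains examples and the counterexample, and Section \ref{sec:con} lists what remains open.

\subsection{Related Literature}
For hard classification, the optimality of two boundaries for general i.i.d.\ data goes back to Wald and Wolfowitz \cite{WW} and to Arrow, Blackwell and Girshick \cite{ABG}. The set of beliefs at which a given decision is made at once is convex, and there are only two decisions. This argument gives nothing for a strictly concave penalty, where each belief has its own decision. Hard classification of signals with jumps is treated in \cite{BM,DS,PS00}. Concave penalties appear as uncertainty functions in DeGroot \cite{DeG}. The exact results for them that are closest to ours all concern diffusions: the theory of linear costs in \cite{IP}, the theorem of \cite{CZ}, and its versions with a finite horizon \cite{CZmfg} and with signal control \cite{CGG}.

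For general random walks and L\'evy processes, conditions that force a \emph{one-sided} solution are well understood; see Lin and Yao \cite{LY}, Christensen and Irle \cite{CI}, and, for running costs, Christensen and Sohr \cite{CS}. For \emph{two-sided} problems, \cite{CST,MO} give verification theorems that start from a suitably monotone representation of the payoff. Our task is to prove the required monotonicity for all jump distributions at once. We know of no earlier result of this kind for \eqref{eqn:problem}.

Several of our tools are borrowed. The index is that of Gittins \cite{Git}. Building it from nested continuation sets is the idea of \cite{VWB}, and is related to the representation theorem of \cite{BEK} and to the skew ladder times suggested in \cite[Remark 2.8]{CS}. The time reversal in Lemma \ref{lem:walk} is the classical duality for random walks \cite[Section XII.2]{Fel}.

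\section{The free boundary problem}\label{sec:fb}

For $0<A<B<1$ let $\tau_{A,B}$ be the first time $t\geq0$ at which $\Pi_t\notin(A,B)$. Since $L$ is a non-zero L\'evy process, $\E_\pi\tau_{A,B}$ is positive and bounded on $(A,B)$. We look for $A<B$ and $V$ such that
\begin{align}
&\mathcal{L}V=-c\ \text{ on }(A,B),\qquad V=g\ \text{ off }(A,B),\label{eqn:fb1}\\
&V<g\ \text{ on }(A,B),\label{eqn:fb2}\\
&\lim_{\pi\downarrow A}\frac{g(\pi)-V(\pi)}{\E_\pi\tau_{A,B}}=\lim_{\pi\uparrow B}\frac{g(\pi)-V(\pi)}{\E_\pi\tau_{A,B}}=0.\label{eqn:fb3}
\end{align}
As $V$ need not be smooth, \eqref{eqn:fb1} is understood in the probabilistic sense, $V(\pi)=\E_\pi[c\tau_{A,B}+g(\Pi_{\tau_{A,B}})]$. For a Brownian signal $\E_\pi\tau_{A,B}$ vanishes linearly at the endpoints. Then \eqref{eqn:fb3} is smooth fit, and we recover the free boundary problem of \cite{CZ}. At an endpoint near which $\E_\pi\tau_{A,B}$ stays away from zero, \eqref{eqn:fb3} is continuous fit.

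Define the \emph{information rate} $R:=-\mathcal{L}g$ and the \emph{index}
\begin{equation}\label{eqn:index}
\gamma(\pi):=\sup_\tau\gamma_\tau(\pi),\qquad \gamma_\tau(\pi):=\frac{g(\pi)-\E_\pi g(\Pi_\tau)}{\E_\pi\tau}.
\end{equation}
The supremum is over stopping times with $0<\E_\pi\tau<\infty$, and by truncation it suffices to use bounded ones. Clearly
\begin{equation}\label{eqn:level}
V_*(\pi)<g(\pi)\iff\gamma(\pi)>c.
\end{equation}
We will see that $R$ is strictly concave and vanishes at $0$ and $1$. Let $\pi_0$ be its maximizer and $\beta:=R(\pi_0)$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $X$ be any signal as above and let $g$ satisfy Assumption \ref{ass:g}.
\begin{enumerate}
\item[(i)] The problem \eqref{eqn:fb1}--\eqref{eqn:fb3} has a solution if and only if $\mathcal{L}g(\pi_0)<-c$, and the solution $(V,A^*,B^*)$ is then unique. The boundaries $A^*<\pi_0<B^*$ are the only two roots of $\gamma=c$, and $(A^*,B^*)$ contains $\{\mathcal{L}g<-c\}$.
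\item[(ii)] If $\mathcal{L}g(\pi_0)<-c$, then $V_*=V$ and $\tau_{A^*,B^*}$ is the smallest optimal stopping time. Otherwise $V_*\equiv g$.
\end{enumerate}
\end{theorem}

The substance of the theorem is that $\gamma$ is strictly unimodal, which we prove in the rest of this section. We do so by way of \emph{discrete experiments}, in which time is integer valued and the observations are i.i.d.\ with a non-constant likelihood ratio $\Lambda>0$, $\E_0\Lambda=1$. For these we set $R(\pi):=g(\pi)-\E_\pi g(\Pi_1)$, take $\tau\geq1$ in \eqref{eqn:index}, and read time integrals as sums. The first two lemmas hold in both settings.

\begin{lemma}\label{lem:R}
$\tilde R\in\mathcal{K}$. Moreover, for every stopping time of finite mean,
\begin{equation}\label{eqn:dynkin}
g(\pi)-\E_\pi g(\Pi_\tau)=\E_\pi\int_0^\tau R(\Pi_t)\,dt.
\end{equation}
\end{lemma}

\begin{proof}
Let $\varsigma^2$ and $\nu$ be the Gaussian coefficient and L\'evy measure of $L$ under $\Pp_0$. For a discrete experiment, take $\varsigma=0$ and let $\nu$ be the $\Pp_0$-law of $\log\Lambda$. Since $\Phi$ is a $\Pp_0$-martingale and $d\Pp_\pi/d\Pp_0=(1-\pi)(1+\Phi_t)$ on $\mathcal{F}_t^X$,
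\[\tilde R(\phi)=\varsigma^2F_g(\phi)+\int\left[\tilde g(\phi)+(e^z-1)\phi\tilde g'(\phi)-\tilde g(e^z\phi)\right]\nu(dz).\]
This is finite because $\int_{z>1}e^z\nu(dz)<\infty$. By Taylor's formula the bracket equals $\int_1^{e^z}2(e^z-s)s^{-2}F_g(s\phi)\,ds$. Thus there is a non-zero positive measure $m$ with
\begin{equation}\label{eqn:mixture}
\tilde R(\phi)=\int F_g(s\phi)\,m(ds).
\end{equation}
Every $F\in\mathcal{K}$ satisfies
\[F(s\phi)\leq(1\vee\phi)F(s),\qquad 0\leq\phi F'\leq F,\qquad \phi^2|F''|\leq2F,\]
the last because $0=F(0+)\leq F-\phi F'+\frac12\phi^2F''$. By dominated convergence we may differentiate \eqref{eqn:mixture} twice and take the limits at $0$ and $\infty$ under the integral. Hence $\tilde R\in\mathcal{K}$.

By It\^o's formula, $\tilde g(\Phi_t)+\int_0^t\tilde R(\Phi_s)ds$ is a local $\Pp_0$-martingale. It is a martingale because $\tilde g$ and $\tilde R$ are bounded by multiples of $1+\phi$. Changing measure gives \eqref{eqn:dynkin} for bounded $\tau$, and truncation gives the rest. In discrete time \eqref{eqn:dynkin} is immediate.
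\end{proof}

We will twice use the gap $d_\pi(p):=g(\pi)+g'(\pi)(p-\pi)-g(p)\geq0$, which increases strictly in $p\geq\pi$. Since $\Pi$ is a martingale, \eqref{eqn:dynkin} and Markov's inequality give
\begin{equation}\label{eqn:gap}
d_\pi(p)\,\Pp_\pi(\Pi_\tau\geq p)\leq\E_\pi\int_0^\tau R(\Pi_t)\,dt,\qquad p>\pi.
\end{equation}

\begin{lemma}\label{lem:index}
We have $R\leq\gamma\leq\beta$ and $\gamma(0+)=\gamma(1-)=0$. Both $\log R$ and $\log\gamma$ are $1$-Lipschitz functions of the log-odds.
\end{lemma}

\begin{proof}
The bounds follow from \eqref{eqn:dynkin}; for the lower one use deterministic times $\tau\downarrow0$, or $\tau=1$ in discrete time. For bounded $\tau$,
\[\gamma_\tau=\frac{\E_0\int_0^\tau\tilde R(\phi e^{L_t})\,dt}{\E_0\tau+\phi\,\E_1\tau}.\]
The numerator and denominator are positive and concave in $\phi\in(0,\infty)$, so their logarithms have slopes in $[0,1]$ as functions of $x$. This gives the Lipschitz bound for $\log\gamma$, and the same argument applies to $R=\tilde R/(1+\phi)$.

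Now let $\pi<\epsilon<\pi_0$ and let $T$ be the first time that $\Pi\geq\epsilon$. Applying \eqref{eqn:dynkin} and \eqref{eqn:gap} to $T\wedge\tau$ gives
\[g(\pi)-\E_\pi g(\Pi_\tau)\leq R(\epsilon)\E_\pi\tau+\|g\|_\infty\Pp_\pi(T<\tau)\leq R(\epsilon)\Big(1+\frac{\|g\|_\infty}{d_\pi(\epsilon)}\Big)\E_\pi\tau.\]
Near $0$ the concave function $-\mathcal{A}g$ is at least a positive multiple of $\pi$. Therefore $g'(0+)=\infty$, and $d_\pi(\epsilon)\to\infty$ as $\pi\downarrow0$. So $\limsup_{\pi\downarrow0}\gamma(\pi)\leq R(\epsilon)$, and we let $\epsilon\downarrow0$. The other endpoint is symmetric.
\end{proof}

We come to the key estimate. Let $S$ be any random walk on $\delta\mathbb{Z}$ with $S_0=0$ and $\Pp(S_1>0)>0$, and let $\ell$ be a positive multiple of $\delta$. Denote by $\mu^-(z)$ and $\mu^+(z)$ the expected numbers of visits to $z$ before leaving $[0,\ell]$, for the walk started at $0$ and at $\ell$ respectively. For real $y\geq0$ put
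\begin{gather*}
T_y:=\inf\{k\geq0:S_k\geq y\},\qquad E_y:=\Big\{T_y<\infty,\ \min_{j\leq T_y}S_j\geq y-\ell\Big\},\\
q(y):=\Pp(E_y),\qquad u(y):=\Pp(E_y,\ S_{T_y}=y).
\end{gather*}
The events $E_y$ decrease in $y$, do not change on the intervals $(j\delta,(j+1)\delta]$, and are empty for $y>\ell$. Hence $q(y)=\Pp(Y\geq y)$ for a random variable $Y$ with values in $\delta\mathbb{Z}\cap[0,\ell]$. All sums over $z$ below run over this set.

\begin{lemma}\label{lem:walk}
We have $\mu^-=\mu^-(0)\,u$, and the law of $Y$ is a non-negative linear combination of $\mu^-$ and $\mu^+$. Furthermore, for all $s,t>0$,
\begin{equation}\label{eqn:corr}
\sum_{s\leq z\leq t}u(z)\,q(z-s)\leq\sum_{z\leq t-s}u(z)\,q(z+s).
\end{equation}
\end{lemma}

\begin{proof}
The path $(S_k-S_{k-j})_{j\leq k}$ has the same law as $(S_j)_{j\leq k}$. Therefore $\mu^-(z)$ and $\mu^+(z)$ are the expected numbers of visits of $S$ to $z$ and to $z-\ell$, respectively, before it leaves $[z-\ell,z]$. The probability of at least one such visit to $z$ is $u(z)$. Call the corresponding probability for $z-\ell$ by $v(z)$. The strong Markov property gives $\mu^-(z)=u(z)\mu^+(\ell)$ and $\mu^+(z)=v(z)\mu^-(0)$, and taking $z=0$ shows that $\mu^+(\ell)=\mu^-(0)$.

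The event $\{Y=z\}=E_z\setminus E_{z+\delta}$ occurs in exactly two ways. Either $S$ leaves $[z-\ell,z]$ downwards after visiting $z$, or it leaves upwards after visiting $z-\ell$. So $\Pp(Y=z)=p\,u(z)+p'v(z)$, where $p$ is the probability of leaving $[0,\ell]$ downwards from $\ell$, and $p'$ that of leaving it upwards from $0$. Neither depends on $z$.

To prove \eqref{eqn:corr} we restart the walk at $T_s$. On $\{T_s<\infty\}$ set
\[O:=S_{T_s}-s\geq0,\qquad \rho:=\min\Big\{t,\ \ell+\min_{j\leq T_s}S_j\Big\}-s,\]
and elsewhere set $O:=0$, $\rho:=-\infty$. For $y\geq0$, the condition $y\leq\rho$ says that $s+y\leq t$ and that the path up to $T_s$ respects the lower barrier of $E_{s+y}$. After $T_s$, the increments must realize the event $E_{(y-O)_+}$. Thus
\begin{align*}
u(s+y)\mathbf{1}_{\{s+y\leq t\}}&=\E\left[u(y-O);\ O\leq y\leq\rho\right],\\
q(s+y)\mathbf{1}_{\{s+y\leq t\}}&=\E\left[q((y-O)_+);\ y\leq\rho\right]\geq q(y)\Pp(\rho\geq y).
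\end{align*}
By the first line and the monotonicity of $q$, the left side of \eqref{eqn:corr} equals
\[\E\sum_zu(z)q(z+O)\mathbf{1}_{\{z+O\leq\rho\}}\leq\sum_zu(z)q(z)\Pp(\rho\geq z).\]
By the second line this is at most the right side of \eqref{eqn:corr}.
\end{proof}

The next lemma concerns an interval on which a running reward breaks even from both endpoints. It shows that, from the left endpoint, the expected reward has non-negative derivative under a shift to the right.

\begin{lemma}\label{lem:slope}
Let $F\in C^2(0,\infty)$ have $F''\leq0$ and $F''$ non-decreasing, and put $f(x):=e^{-x}F(e^x)$. Suppose that $f(a)\leq0$ and
\[\sum_z\mu^-(z)f(a+z)=\sum_z\mu^+(z)f(a+z)=0.\]
Then
\[\sum_z\mu^-(z)f'(a+z)\geq-f(a)\sum_z\mu^-(z)e^{-z}.\]
\end{lemma}

\begin{proof}
For $t>0$ define the locally Lipschitz functions
\[w_u(t):=\sum_{z\leq t}u(z)\sinh(t-z)>0,\qquad w_q(t):=\int_0^tq(y)\sinh(t-y)\,dy.\]
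For $t\notin\delta\mathbb{Z}$, the addition formula and \eqref{eqn:corr} give
\begin{align*}
w_q'w_u-w_qw_u'&=\sum_{z\leq t}u(z)\int_0^tq(y)\sinh(y-z)\,dy\\
&=\int_0^\infty\sinh(s)\Big[\sum_{z\leq t-s}u(z)q(z+s)-\sum_{s\leq z\leq t}u(z)q(z-s)\Big]ds\geq0.
\end{align*}
So $w_q/w_u$ is non-decreasing, and is bounded by its limit at infinity,
\[\lambda:=\frac{\int_0^\ell e^{-y}q(y)\,dy}{\sum_ze^{-z}u(z)}.\]
In other words, the inequality
\begin{equation}\label{eqn:compare}
\int_0^\ell\psi(y)q(y)\,dy\leq\lambda\sum_z\psi(z)u(z)
\end{equation}
holds for $\psi(z)=\sinh((t-z)_+)$ and every $t\geq 0$. It holds with equality for $\psi(z)=e^{-z}$.

We claim that it holds for $\psi(z)=f'(a+z)$. On $[e^a,e^{a+\ell}]$ we can write $-F''(r)=\eta([r,e^{a+\ell}])$ for a finite positive measure $\eta$ on that interval. With $r=e^{a+z}$ we have $rf'(a+z)=rF'(r)-F(r)$, whose derivative in $r$ is $rF''(r)$. Hence, for a real constant $\kappa$ and all $z\in[0,\ell]$,
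\[f'(a+z)=\frac{\kappa}{r}+\int\frac{(w^2-r^2)_+}{2r}\,\eta(dw)=\kappa e^{-a-z}+\int w\sinh\big((\log w-a-z)_+\big)\,\eta(dw).\]
This proves the claim. For this $\psi$ the left side of \eqref{eqn:compare} is $\E f(a+Y)-f(a)$, and $\E f(a+Y)=0$ by Lemma \ref{lem:walk}. Finally, the numerator of $\lambda$ lies in $(0,1]$, since $q(\delta)\geq\Pp(S_1>0)>0$. Dividing by $\lambda$ and multiplying by $\mu^-(0)$ gives the result.
\end{proof}

We can now solve every lattice experiment. Until the end of this section we view $g$, $R$ and $\gamma$ as functions of the log-odds $x$, and write $x_0$ for the maximizer of $R$.

\begin{proposition}\label{prop:lattice}
For a discrete experiment with $\log\Lambda\in\delta\mathbb{Z}$, the index is strictly increasing on $(-\infty,x_0]$ and strictly decreasing on $[x_0,\infty)$. If $x<x_0$ and the interval $\{\gamma>\gamma(x)\}$ has length $l$, then
\begin{equation}\label{eqn:quant}
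\gamma'(x+)\geq e^{-l-\delta}\big(\gamma(x)-e^\delta R(x)\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $S$ be the log-likelihood ratio, a random walk under $\Pp_1$. Put
\[F_c(\phi):=\tilde R(\phi)-c(1+\phi),\qquad f_c(x):=e^{-x}F_c(e^x)=(1+e^{-x})(R(x)-c).\]
By \eqref{eqn:dynkin} and a change of measure,
\begin{equation}\label{eqn:gain}
(\gamma_\tau(x)-c)\,\E_\pi\tau=\pi\,\E_1\sum_{k<\tau}f_c(x+S_k).
\end{equation}
For a bounded open interval $I$ and any $x\in\mathbb{R}$, let
\[J(x;I,c):=\E_1\sum_{k<\tau_I}f_c(x+S_k),\qquad\tau_I:=\inf\{k\geq1:x+S_k\notin I\}.\]
We call $I=(a,b)$ \emph{balanced at $c$} if $J(a;I,c)=J(b;I,c)=0$.

We construct by induction numbers $\beta=c_0>c_1>\dots>0$ and, for $c\in[c_n,\beta]$, intervals $I_c=(a(c),b(c))$ balanced at $c$. The endpoints will move continuously and strictly outwards as $c$ decreases, and $a_n:=a(c_n)$, $b_n:=b(c_n)$ will satisfy $b_n-a_n=n\delta$. We start with $a_0=b_0=x_0$, which is balanced because $f_\beta(x_0)=0$. Suppose that the construction has reached $c_n$.

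\emph{Step 1: positivity.} For $y\in[a_n,b_n]$ let $\hat\gamma(y)$ be the cost $c'$ for which $y$ is an endpoint of $I_{c'}$. Fix $c\in[c_n,\beta]$ and start the walk in $I_c$. Cut its path into blocks: a block that starts at $y$ ends at the next time the walk is outside $I_{\hat\gamma(y)}$. For $y\in I_c$ we have $\hat\gamma(y)>c$ and $I_{\hat\gamma(y)}\subset I_c$. So $\tau_{I_c}$ is the end of a block, and each block before it has conditional expected reward
\[J(y;I_{\hat\gamma(y)},c)>J(y;I_{\hat\gamma(y)},\hat\gamma(y))=0.\]
We may sum over blocks, because $\tau_{I_c}$ has finite mean and $f_c$ is bounded on $I_c$. Thus $U_c:=J(\cdot\,;I_c,c)\mathbf{1}_{I_c}$ is positive on $I_c$. For every $y$,
\begin{equation}\label{eqn:onestep}
J(y;I_c,c)=f_c(y)+\E_1U_c(y+S_1),
\end{equation}
and so $R\leq c$ at both endpoints of $I_c$.

\emph{Step 2: the slope at the endpoints.} Let $\Gamma^-$ and $\Gamma^+$ be the ratios $\gamma_\tau$ for the exit times of $S$ from $[0,n\delta]$ and from $[-n\delta,0]$. We claim that
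\begin{equation}\label{eqn:Gamma}
\Gamma^-(a_n)=\Gamma^+(b_n)=c_n,\qquad(\Gamma^-)'(a_n)\geq e^{-n\delta}(c_n-R(a_n))\geq0.
\end{equation}
Define $\mu^\pm$ with $\ell=n\delta$, and set
\[M(\phi):=\sum_z\mu^-(z)e^{-z}\tilde R(\phi e^z),\qquad D(\phi):=\sum_z\mu^-(z)(e^{-z}+\phi).\]
By \eqref{eqn:gain},
\begin{equation}\label{eqn:ratio}
\Gamma^-=\frac MD,\qquad\sum_z\mu^-(z)f_c(x+z)=(\Gamma^-(x)-c)\frac{D(\phi)}{\phi}.
\end{equation}
If $n=0$, then $\Gamma^\pm=R$ and \eqref{eqn:Gamma} is clear. If $n\geq1$, run the walk from either endpoint until it leaves $[a_n,b_n]$, and cut its path at the visits to $\{a_n,b_n\}$. As $I_{c_n}$ is balanced, each piece has conditional expected reward zero. Hence $\sum_z\mu^\pm(z)f_{c_n}(a_n+z)=0$, which gives the equalities in \eqref{eqn:Gamma}. By Step 1 and Lemma \ref{lem:R}, we can apply Lemma \ref{lem:slope} to $F_{c_n}$. Differentiating \eqref{eqn:ratio} at $a_n$ then yields
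\[(\Gamma^-)'(a_n)\sum_z\mu^-(z)(1+e^{-a_n-z})\geq(1+e^{-a_n})(c_n-R(a_n))\sum_z\mu^-(z)e^{-z},\]
and \eqref{eqn:Gamma} follows.

\emph{Step 3: extension.} Since $M''<0$ and $D$ is affine, $M'D-MD'$ is strictly decreasing. Also $D$ is increasing and $(\Gamma^-)'(x)=\phi(M'D-MD')/D^2$. Therefore
\begin{equation}\label{eqn:propagate}
(\Gamma^-)'(x)>e^{x-a_n}(\Gamma^-)'(a_n)\geq0,\qquad x<a_n.
\end{equation}
Interchanging the two hypotheses preserves Assumption \ref{ass:g}, reflects $x$, and exchanges $\Gamma^-$ and $\Gamma^+$. So $\Gamma^+$ is strictly decreasing on $[b_n,\infty)$. Both functions are positive and vanish at $\pm\infty$, being averages of $R$ over a window of fixed length.

For $0<c<c_n$ we can thus solve $\Gamma^-(a(c))=c=\Gamma^+(b(c))$ uniquely with $a(c)<a_n$ and $b(c)>b_n$. We do so down to the cost $c_{n+1}$ at which $b(c)-a(c)=(n+1)\delta$. For $c\in[c_{n+1},c_n)$, the points of $a(c)+\delta\mathbb{Z}$ in $I_c$ are $a(c)+\delta,\dots,a(c)+n\delta$. Cutting the path at its visits to $a(c)$ gives
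\[\mu^-(0)\,J(a(c);I_c,c)=\sum_z\mu^-(z)f_c(a(c)+z)=0.\]
The same holds at $b(c)$, so $I_c$ is balanced. This completes the induction.

\emph{Step 4: identification.} In discrete time $\gamma_\tau\leq g$, so \eqref{eqn:Gamma} gives $c_n\leq g(a_n)\wedge g(b_n)\to0$. Since $R(a_n),R(b_n)\leq c_n$, we get $a_n\to-\infty$ and $b_n\to\infty$. Hence $\hat\gamma$ is defined on all of $\mathbb{R}$.

If $c'\leq c$, then $U_c\leq U_{c'}$ by the strong Markov property at $\tau_{I_c}$, because $f_c\leq f_{c'}$ and $U_{c'}\geq0$. For $y\notin I_c$ take $c'=\hat\gamma(y)\leq c$. By \eqref{eqn:onestep},
\[f_c(y)+\E_1U_c(y+S_1)\leq f_{c'}(y)+\E_1U_{c'}(y+S_1)=0.\]
So $f_c+\E_1U_c(\cdot+S_1)\leq U_c$ everywhere, and optional sampling gives $\E_1\sum_{k<\tau}f_c(y+S_k)\leq U_c(y)$ for bounded $\tau$. By \eqref{eqn:gain} we have $\gamma\leq c$ off $I_c$, while $\gamma>c$ on $I_c$ by Step 1. Thus $\gamma=\hat\gamma$, which has the stated monotonicity.

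Finally, if $x\in[a_{n+1},a_n)$, then $a_n-x\leq\delta$, $l\geq n\delta$, $c_n\geq\gamma(x)$ and $R(a_n)\leq e^\delta R(x)$. So \eqref{eqn:quant} follows from \eqref{eqn:Gamma} and \eqref{eqn:propagate}.
\end{proof}

To remove the lattice we need a stability property. It uses only (G1), and it allows likelihood ratios to vanish.

\begin{lemma}\label{lem:stable}
Let $\Lambda_k,\Lambda\geq0$ have mean one, with $\E_0|\Lambda_k-\Lambda|\to0$. Then the information rates and the indices of the corresponding discrete experiments converge pointwise.
\end{lemma}

\begin{proof}
The transition operator $\mathsf{T}$ of $\Pi$ is a contraction of $C[0,1]$, given by $\widetilde{\mathsf{T}h}(\phi)=\E_0\tilde h(\phi\Lambda)$. If $h$ is Lipschitz, then so is $\tilde h$, and $\|\mathsf{T}_kh-\mathsf{T}h\|_\infty\to0$. By density this holds for all continuous $h$. In particular the information rates converge.

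Let $Q^N$ be the least risk over rules with $1\leq\tau\leq N$. Then $Q^N=c+\mathsf{T}(g\wedge Q^{N-1})$ with $Q^0=g$, so $Q^N_k\to Q^N$ uniformly. Only rules with $\E_\pi\tau\leq1+\|g\|_\infty/c$ are competitive, and truncating such a rule at $N$ adds at most $\|g\|_\infty(1+\|g\|_\infty/c)/N$ to its risk. Hence $Q_k^\infty\to Q^\infty$ for every $c>0$. Now $Q^\infty-g=\inf_\tau(c-\gamma_\tau)\E_\pi\tau$ is strictly negative where $\gamma>c$ and strictly positive where $\gamma<c$. The convergence of the indices follows.
\end{proof}

\begin{proposition}\label{prop:unimodal}
For every L\'evy signal, $\gamma$ is strictly increasing on $(-\infty,x_0]$ and strictly decreasing on $[x_0,\infty)$.
\end{proposition}

\begin{proof}
Let $R^h$ and $\gamma^h$ belong to the discrete experiment $\Lambda=e^{L_h}$. By \eqref{eqn:dynkin}, $R^h/h\to R$ as $h\downarrow0$. By the Markov property, $\gamma^h/h$ is the supremum \eqref{eqn:index} restricted to stopping times with values in $h\mathbb{N}$. Rounding bounded stopping times up and using right-continuity, we see that $\gamma^h/h\to\gamma$.

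Next replace a value $\Lambda\in[e^{j\delta},e^{(j+1)\delta})$ at random by one of the two endpoints, keeping the conditional mean. This gives a lattice experiment within $L^1$-distance $e^\delta-1$ of $\Lambda$. By Lemma \ref{lem:stable}, a diagonal argument and the Lipschitz bounds of Lemma \ref{lem:index}, there are lattice experiments with spans $\delta_k\to0$ whose rates and indices, divided by their time steps, satisfy $R_k\to R$ and $\gamma_k\to\gamma$ locally uniformly.

By Proposition \ref{prop:lattice}, the limit $\gamma$ is quasi-concave. It attains its maximum $\beta$ at $x_0$, so it is monotone on each side of $x_0$. Suppose that $\gamma\equiv c$ on $[x_1,x_2]$, where $x_1<x_2<x_0$. Since $R\leq\gamma$ and $R$ is strictly increasing there, we may shrink the interval so that $R<c$ on it. For large $k$ the maximizer of $R_k$ exceeds $x_2$. The intervals $\{\gamma_k>c/2\}$ have bounded length for large $k$, because $\gamma$ vanishes at $\pm\infty$. Inequality \eqref{eqn:quant} is unaffected by the normalization. It therefore bounds the slope of $\gamma_k$ on $[x_1,x_2]$ from below by a positive constant for all large $k$, contradicting $\gamma_k\to c$. The other side is symmetric.
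\end{proof}

\section{Verification and characterization of the value function}\label{sec:ver}

We return to the variable $\pi$. By Lemma \ref{lem:index} and Proposition \ref{prop:unimodal}, for each $c\in(0,\beta)$ the equation $\gamma=c$ has exactly two roots $A^*<\pi_0<B^*$, and
\[\{R>c\}\subset\{\gamma>c\}=(A^*,B^*).\]

\begin{proposition}[Verification]\label{prop:ver}
If $c\geq\beta$, then $V_*\equiv g$. If $c<\beta$, then $\tau_{A^*,B^*}$ is the smallest optimal stopping time and $(V_*,A^*,B^*)$ solves \eqref{eqn:fb1}--\eqref{eqn:fb3}.
\end{proposition}

\begin{proof}
By \eqref{eqn:level}, the set $\{V_*<g\}$ is empty in the first case and equals $(A^*,B^*)$ in the second. The function $\tilde V_*$ is the infimum over bounded $\tau$ of the concave functions $c(\E_0\tau+\phi\E_1\tau)+\E_0\tilde g(\phi e^{L_\tau})$. So $V_*$ is concave, and it is continuous on $[0,1]$ because $0\leq V_*\leq g$.

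For a right-continuous, quasi-left-continuous strong Markov process, with bounded continuous $g$ and $V_*$, the first entry time into $\{V_*=g\}$ is the smallest optimal stopping time whenever it is a.s.\ finite \cite[Sections 2 and 6]{PS}. This gives the optimality claim, and with it \eqref{eqn:fb1} and \eqref{eqn:fb2}. Lastly, on $(A^*,B^*)$,
\[0<\frac{g(\pi)-V_*(\pi)}{\E_\pi\tau_{A^*,B^*}}\leq\gamma(\pi)-c,\]
and \eqref{eqn:fb3} follows from the continuity of $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It remains to show that any solution $(V,A,B)$ of \eqref{eqn:fb1}--\eqref{eqn:fb3} forces $c<\beta$ and $(A,B)=(A^*,B^*)$. Put
\[U(\pi):=g(\pi)-V(\pi)=\E_\pi\int_0^{\tau_{A,B}}(R(\Pi_t)-c)\,dt\geq0.\]
We claim that there are no $c'>c$ and $B'\in(A,B]$ such that
\begin{equation}\label{eqn:forbidden}
\E_\pi\int_0^{\tau_{A,B'}}(R(\Pi_t)-c')\,dt\geq0\qquad\text{for all }\pi\in(A,B').
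\end{equation}
Indeed, \eqref{eqn:forbidden} and the strong Markov property would give $U(\pi)\geq(c'-c)\E_\pi\tau_{A,B'}$. On the other hand, with $C:=\sup_p\E_p\tau_{A,B}$, inequality \eqref{eqn:gap} gives
\[\E_\pi\tau_{A,B}\leq\E_\pi\tau_{A,B'}+C\,\Pp_\pi(\Pi_{\tau_{A,B'}}\geq B')\leq\Big(1+\frac{C\beta}{d_\pi(B')}\Big)\E_\pi\tau_{A,B'}.\]
As $d_A(B')>0$, this contradicts \eqref{eqn:fb3} at $A$. By symmetry, the analogous claim holds for subintervals with right endpoint $B$.

We use the claim twice. First, if $R(A)>c$, then \eqref{eqn:forbidden} holds for some $c'>c$ and $B'$ close to $A$. Hence $R(A)\leq c$, and likewise $R(B)\leq c$. By \eqref{eqn:fb2}, $R>c$ somewhere in $(A,B)$. So $c<\beta$, and $A<\pi_0<B$ by the concavity of $R$.

Second, let $c':=\gamma(A)\vee\gamma(B)<\beta$. By Proposition \ref{prop:unimodal}, $\{\gamma>c'\}$ is a subinterval of $(A,B)$ that shares an endpoint with it. Its exit time is optimal for the cost $c'$ by Proposition \ref{prop:ver}, and so satisfies \eqref{eqn:forbidden} or its mirror image. Thus $c'\leq c$. But $V_*\leq V<g$ on $(A,B)$, so $\gamma(A),\gamma(B)\geq c$ by \eqref{eqn:level} and continuity. We conclude that $\gamma(A)=\gamma(B)=c$.
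\end{proof}

\begin{remark}\label{rem:poisson}
Discrete experiments are a special case of our setting. Deliver the observations at the jump times of a unit-rate Poisson process $N$, so that $X_t=(N_t,\sum_{i\leq N_t}\log\Lambda_i)$. This signal has the same $R$ as the experiment. It also has the same value function, and hence the same index. Indeed, a discrete rule can be copied at the jump times with the same mean duration. Conversely, if $V$ is the discrete value function, then $V(\Pi_t)+cN_t$ is a submartingale, and $\E_\pi N_\tau=\E_\pi\tau$.
\end{remark}

This gives a counterpart of the Bayesian optimality theorem of \cite{ABG,WW}.

\begin{corollary}\label{cor:iid}
Consider i.i.d.\ observations from one of two distinct equivalent distributions, with cost $c$ per observation and penalty $g(\pi)=-\pi\log\pi-(1-\pi)\log(1-\pi)$. Let $\beta$ be the Shannon capacity, in nats, of the channel from $\theta$ to one observation. If $c<\beta$, it is optimal to sample exactly as long as the posterior lies in a non-empty open interval that does not depend on the prior. If $c\geq\beta$, it is optimal not to sample.
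\end{corollary}

\begin{proof}
Here $R(\pi)$ is the mutual information between $\theta$ and one observation, and its maximum is the capacity. Apply \eqref{eqn:level}, Proposition \ref{prop:unimodal} and Remark \ref{rem:poisson}.
\end{proof}

\section{Asymptotic behavior in the information ratio}\label{sec:ratio}

Speeding up the signal has the same effect as lowering $c$, so a natural information ratio is $K:=\beta/c$. For a Brownian signal it is a constant multiple of the parameter $\alpha^2/(c\sigma^2)$ of \cite{CZ}. We fix the signal and vary $c$.

\begin{proposition}
On $(1,\infty)$, the boundary $A^*(K)$ is continuous and strictly decreasing, and $B^*(K)$ is continuous and strictly increasing. Both tend to $\pi_0$ as $K\downarrow1$, and
\[A^*(K)\leq\frac{\pi_0}{K},\qquad 1-B^*(K)\leq\frac{1-\pi_0}{K}.\]
\end{proposition}

\begin{proof}
The boundaries are the inverses of the two continuous, strictly monotone branches of $\gamma$, evaluated at $\beta/K$. By the concavity of $R$ we have $\beta A^*/\pi_0\leq R(A^*)\leq\gamma(A^*)=\beta/K$, and similarly at $B^*$.
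\end{proof}

In particular, however large the jumps are, the continuation region grows continuously out of a single point.

\section{Solution illustration and comparison with the classic problem}\label{sec:ill}

Take the symmetric cross-entropy penalty. For the Brownian signal, $R=\frac{\alpha^2}{2\sigma^2}\pi(1-\pi)$, and we recover the threshold $\alpha^2/(c\sigma^2)>8$ of \cite{CZ}. For a Poisson signal with intensity $\lambda_\theta>0$, write $\lambda_\pi=\pi\lambda_1+(1-\pi)\lambda_0$. Then
\[R(\pi)=\pi\lambda_1\log\lambda_1+(1-\pi)\lambda_0\log\lambda_0-\lambda_\pi\log\lambda_\pi,\qquad\log\lambda_{\pi_0}=\frac{\lambda_1\log\lambda_1-\lambda_0\log\lambda_0}{\lambda_1-\lambda_0}-1.\]
If several conditionally independent signals are observed together, their information rates add and Theorem \ref{thm:main} applies to the sum.

In the classic problem two boundaries suffice for every signal. One might expect the same in the soft problem under (G2), or at least when $\mathcal{L}g$ is also unimodal. This is false.

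\begin{proposition}\label{prop:counter}
There are a penalty satisfying (G1) and (G2), a compound Poisson signal, and a cost, for which $\mathcal{A}g$ and $\mathcal{L}g$ are both strictly convex and $\{V_*<g\}$ is not an interval.
\end{proposition}

\begin{proof}
Let $b:=(\log2)/50800$. The function $\phi/2-b\phi^3$ has positive first derivative and negative second derivative on $(0,100]$. Extend it to a bounded $C^2$ function $F$ on $(0,\infty)$ with the same two properties, and define $g$ by
\[\tilde g(\phi):=\int_0^\infty2(\phi\wedge s)F(s)s^{-2}\,ds.\]
Then (G1) holds and $F_g=F$. So $\mathcal{A}g$ is strictly convex and vanishes at both endpoints, which gives (G2). By \eqref{eqn:mixture}, every information rate for this penalty is strictly concave. On $(0,100]$, the function $\tilde g$ equals $-\phi\log\phi+b\phi^3/3$ plus a multiple of $\phi$.

First let $\Lambda$ take the values $0$ and $2$ with equal $\Pp_0$-probability, and let $c:=48000\,b$. For $\phi\leq50$,
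\[F_c(\phi):=\tilde R(\phi)-c(1+\phi)=\tilde g(\phi)-\tfrac12\tilde g(2\phi)-c(1+\phi)=-b(\phi-20)(\phi-40)(\phi+60).\]
By concavity, $F_c\leq0$ outside $(20,40)$. The sign of $\gamma_\tau-c$ is that of $\E_0\sum_{k<\tau}F_c(\Phi_k)$, and we compare three initial odds.
\begin{itemize}
\item From $30$, a single observation earns $F_c(30)>0$, so $\gamma>c$.
\item From $20$, only the odds $0,20,40,80,\dots$ can be visited, so $\gamma\leq c$.
\item From $19$, observe once, and once more if the odds have doubled. This earns $F_c(19)+\frac12F_c(38)=(-1659+1764)\,b>0$, so $\gamma>c$.
\end{itemize}
Thus the index at odds $20$ is strictly smaller than at odds $19$ and $30$. By Lemma \ref{lem:stable}, this remains true for the positive likelihood ratio $\epsilon+(1-\epsilon)\Lambda$ when $\epsilon>0$ is small. Choose a cost strictly between the index at $20$ and the other two, and apply Remark \ref{rem:poisson} and \eqref{eqn:level}.
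\end{proof}

\section{Conclusion}\label{sec:con}

For penalties satisfying (G3), the two-boundary solution of the soft classification problem, and its characterization as the unique solution of a free boundary problem, hold for all locally equivalent L\'evy signals and for i.i.d.\ data. Some questions are left open.

\begin{enumerate}
\item[(i)] Condition (G3) excludes the quadratic penalty $\pi(1-\pi)$ and the strongly asymmetric cross-entropies. For a Brownian signal these are covered by \cite{CZ}. We do not know whether they give an interval for every L\'evy signal.
\item[(ii)] Condition (G3) is sufficient for an interval under every signal, while strict convexity of $\mathcal{A}g$ is not. The exact class of such penalties is unknown.
\item[(iii)] The proof uses time homogeneity throughout. It would be interesting to know whether the time sections of the continuation region remain intervals when the horizon is finite.
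\end{enumerate}

\end{document}
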